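# Sharp Limits on Aligning Latent Spaces by Stretching

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent space is aligned when the shifts belonging to one semantic relation point in nearly the same direction. Jain, Radhakrishnan and Uhler showed that autoencoders can improve alignment by stretching the leading singular directions of the data. We determine how much any stretching can achieve. For $m$ relations with arbitrary distributions, we prove that stretching $m$ directions matches the best average cosine similarity of any linear encoder, and that $m-1$ directions need not. With fewer directions, the worst-case misalignment exceeds the optimum by a factor of $\Theta(m)$ for one direction, $(\frac12+o(1))\ln m$ for two, and $\frac{r-1}{r-2}-o(1)$ for $r\ge3$. We also find the order of the stretching factor required, and show that the optimal alignment is NP-hard to approximate.

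## 1 Introduction

Many uses of learned embeddings rely on a semantic change acting as a translation. Word analogies are solved by adding a difference of word vectors, and drug effects are transferred between cell types in the same way [2, 3].

Jain, Radhakrishnan and Uhler [1] explained such alignment by *stretching*. They showed that suitably initialized autoencoders expand the top singular directions of the data. They proved that this aligns the major axes of two Gaussians in the plane, and measured higher cosine similarities for word relations and drug signatures. This leaves open whether a different encoder could do much better.

We find that no linear encoder beats stretching, provided that one direction is stretched per relation, and we determine the cost of stretching fewer. Our contributions are as follows.

1. For $m$ relations, stretching $m$ directions is exactly optimal, whatever the dimension and the number of examples (Theorem 1).
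2. We give matching upper and lower bounds for $r<m$ directions (Theorems 2 and 3). One direction can be worse than optimal by a factor of order $m$, while three always come within a factor of two.
3. Matching an encoder of condition number $\kappa$ on $\mathbb R^d$ takes a stretching factor of order $\kappa\sqrt{d/m}$ in the worst case (Theorem 4).
4. We compute the best alignment of a single relation. We deduce that no efficient initialization and training scheme can guarantee any constant fraction of it, unless P = NP (Section 6).

## 2 Related Work

Alignment in autoencoders was observed in [2, 3] and analyzed in [1]. Recent work solves the dynamics by which linear networks acquire linear representations [4], and relates the spectrum of a trained encoder to its initialization [5]. These papers study the encoder that training selects. We bound all encoders at once.

The closest mathematical results concern rank reduction in semidefinite programming. With $N$ shifts in total, one can fix their latent norms and apply the Barvinok–Pataki bound [6]. This preserves the alignment with rank $O(\sqrt N)$. Gaussian projection to rank $r$ preserves a fraction $\gamma_r=1-\Theta(1/r)$, by Briët, de Oliveira Filho and Vallentin [7], who extend Nesterov's bound $2/\pi$. Theorem 1 has no loss, and its rank does not depend on $N$.

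We use several ideas from other work. Applied to one vector, Lemma 1 is the gradient of a known formula expressing the multiquadric as a smoothed Euclidean norm [8]. Theorem 2 combines Theorem 1 with an example of Grothendieck, whose analysis and constant are due to Briët, Buhrman and Toner [9]. The examples in Theorem 3 adapt the odd-cycle and random geometric instances for Max-Cut [10]. One step in their analysis follows Hwang et al. [11].

## 3 Measuring Alignment after Stretching

Write $\operatorname{dir}(y)=y/\|y\|$, with $\operatorname{dir}(0)=0$, and $\cos(y,y')=\langle\operatorname{dir}y,\operatorname{dir}y'\rangle$. Let $\chi_r$ denote the norm of a standard Gaussian vector in $\mathbb R^r$.

**Definition 1 (Alignment Score).** A *relation* is a probability distribution on nonzero vectors in $\mathbb R^d$, called *shifts*. Given relations $\nu_1,\dots,\nu_m$ and an encoder $B\in\mathbb R^{h\times d}$, let
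$$\mu_j(B)=\mathbb E_{q\sim\nu_j}\operatorname{dir}(Bq),\qquad \operatorname{al}(B)=\frac1m\sum_{j=1}^m\|\mu_j(B)\|^2 .$$
We call $1-\operatorname{al}(B)$ the *misalignment*. Let $\mathrm{OPT}$ be the supremum of $\operatorname{al}(B)$ over all $h$ and $B$.

For independent $q,q'\sim\nu_j$ we have $\|\mu_j(B)\|^2=\mathbb E\cos(Bq,Bq')$. The score is therefore the `analogy` metric of [1], except that relations are weighted equally and a shift may be paired with itself. Linear encoders include the pre-activation latent spaces of nonlinear one-hidden-layer autoencoders, as used in [2], since biases cancel in shifts.

**Definition 2 (Stretch).** An *$r$-stretch* is a symmetric matrix $S\succeq I$ with $\operatorname{rank}(S-I)\le r$. Its *stretching factor* is $\|S\|$. Let $\mathrm{OPT}_r$ be the supremum of $\operatorname{al}(S)$ over $r$-stretches.

For $L\in\mathbb R^{r\times d}$, the $r$-stretch $(I+t^2L^TL)^{1/2}$ gives the same inner products as the map $q\mapsto(q,tLq)$. As $t\to\infty$, the last $r$ coordinates of $\operatorname{dir}(q,tLq)$ tend to $\operatorname{dir}(Lq)$. By bounded convergence,
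$$\mathrm{OPT}_r\ge\operatorname{al}(L)\qquad\text{for every }L\in\mathbb R^{r\times d}.\tag{1}$$

## 4 Stretching One Direction per Relation Is Optimal

**Intuition from Projection.** It is tempting to keep only the span of the vectors $\mu_j(B)$, but this can destroy the alignment. Suppose the shift is $(1,0)$ with probability $1/2$, and $(-1,\pm\sqrt8)$ with probability $1/4$ each. Then $\mu(I)=(1/3,0)$, yet projecting onto the first axis gives score zero. The second coordinate was damping the shifts that point backward.

The remedy is to feed the discarded coordinates back in as noise. With the right noise level, every latent direction is preserved in expectation (proof in Appendix A).

**Lemma 1.** *Let $P\in\mathbb R^{m\times h}$ have orthonormal rows. Let $R\sim\chi_{m+1}$, and let $G\in\mathbb R^{m\times h}$ be an independent standard Gaussian matrix. Set $\Gamma=RP+G(I-P^TP)$. Then every unit vector $z$ satisfies $\Gamma z\neq0$ almost surely, and*
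$$\mathbb E\operatorname{dir}(\Gamma z)=Pz .$$

Since $\Gamma$ is linear, $\Gamma B$ is again a linear encoder. This gives our first result (proof in Appendix A).

**Theorem 1.** *For any $m$ relations in any dimension, $\mathrm{OPT}_m=\mathrm{OPT}$.*

**Remarks.** The proof applies to any nonnegative weighting of the terms $\|\mu_j\|^2$. For injective encoders, it therefore also covers averages over distinct pairs of shifts. On the 14 word relations studied in [1], stretching 14 directions matches every such encoder.

The argument extends to a nonlinear encoder $\phi:\mathbb R^d\to\mathbb R^h$. In that case a relation is a distribution on pairs $(x,y)$, and $\phi(y)-\phi(x)$ replaces $Bq$ in the score.

**Corollary 1.** *For every measurable $\phi$ and $\varepsilon>0$, there is $L\in\mathbb R^{m\times h}$ such that $x\mapsto(x,L\phi(x))$ has score at least $\operatorname{al}(\phi)-\varepsilon$.*

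The new encoder has latent dimension $d+m$ and an exact linear decoder.

## 5 Lower Bounds on Stretching

### 5.1 Masking the Unstretched Directions

A stretch of finite strength retains all coordinates, so a lower bound for rank-$r$ encoders does not immediately apply to it. We hide the shifts under nuisance coordinates of much larger variance. A general encoder can delete these coordinates, while an $r$-stretch sees only $r$ features of the signal (proof in Appendix B).

**Lemma 2.** *Let $S=I+K$ act on $\mathbb R^k\times\mathbb R^{r+3}$, where $\operatorname{rank}K\le r\le k$. Let $\xi\sim\mathcal N(0,I_{r+3})$ and $y(z,\xi)=(0,\xi)+K(z,\xi)$. For every $z\in\mathbb R^k$, we have $y(z,\xi)\ne0$ almost surely, and*
$$\mathbb E_\xi\big\|\operatorname{dir}S(z,\xi)-\operatorname{dir}y(z,\xi)\big\|\le2\|z\| .$$
*Moreover, $f(z)=\mathbb E_\xi\operatorname{dir}y(z,\xi)$ is odd, has norm at most one, and depends only on the projection of $z$ onto some $r$-dimensional subspace.*

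### 5.2 Quantifying the Loss from Fewer Directions

Let $\gamma_r=(\mathbb E\chi_r)^2/r$. This sequence starts at $2/\pi$ and increases strictly to $1$ [9]. It gives the exact fraction of the optimal score that $r$ directions guarantee (proof in Appendix C).

**Theorem 2.** *For $1\le r\le m$ and any $m$ relations,*
$$\mathrm{OPT}_r\ge\frac{\gamma_r}{\gamma_m}\,\mathrm{OPT}.$$
*The constant is best possible for every $r$ and $m$. In particular, Theorem 1 fails with $m-1$ directions.*

When the relations can be aligned almost perfectly, the misalignment is the more informative quantity. Let $C(r,m)$ be the least constant such that
$$1-\mathrm{OPT}_r\le C(r,m)\,(1-\mathrm{OPT})$$
for all $m$ relations in all dimensions. There are three regimes (proof in Appendices D and E).

**Theorem 3.**

*(a) For every $m$,*
$$\frac{8m}{\pi^2}\le\frac1{m\left(1-\cos\frac{\pi}{2m}\right)}\le C(1,m)\le\frac{4m}\pi .$$

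*(b) As $m\to\infty$, $C(2,m)=(\frac12+o(1))\ln m$.*

*(c) For $r\ge3$, $C(r,m)\le\frac{r-1}{r-2}$, and $C(r,m)\to\frac{r-1}{r-2}$ as $m\to\infty$.*

**Remarks.** Raising the degree of the initialization in [1] concentrates the encoder on one direction. Part (a) shows the possible cost of this limit, even if that direction is chosen perfectly.

The examples for (b) and (c) have only two shifts per relation, as in an experiment with $m$ drugs and two cell types.

The lower bounds in Theorems 2 and 3 hold for every invertible $S$ with $\operatorname{rank}(S-I)\le r$. Allowing shrinking or shearing does not avoid them.

### 5.3 Quantifying the Stretching Factor

Theorem 1 allows an arbitrarily strong stretch, which distorts distances. The next result gives the strength needed at a fixed accuracy (proof in Appendix F).

**Theorem 4.**

*(a) Let $m\le d$ and $0<\varepsilon<1$, and let $B$ be injective with condition number $\kappa$. There is an $m$-stretch $S$ with*
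$$\operatorname{al}(S)\ge\operatorname{al}(B)-\varepsilon,\qquad \|S\|\le5(7/\varepsilon)^3\,\kappa\sqrt{d/m}.$$

*(b) For $d\ge3$ and $\kappa\ge40$, there are a relation and an encoder of condition number $\kappa$ with score $1/18$, such that every $r$-stretch with score at least $1/36$ satisfies*
$$\|S\|\ge\frac\kappa{30}\sqrt{\frac{d-2}r}.$$

Taking $m$ copies of the relation in (b) shows that the order $\kappa\sqrt{d/m}$ in (a) is optimal.

## 6 Applications

### 6.1 The Best Alignment an Autoencoder Can Produce

A standard lazy-training argument [12] shows that autoencoders started with a zero decoder can approach any stretch. Thus $\mathrm{OPT}$ is also the supremum over trained linear autoencoders. All proofs for this section are in Appendix G.

**Proposition 1.** *Let $X\in\mathbb R^{d\times n}$ have rank $d$, and let $S$ be a stretch. Gradient flow on $\|X-ABX\|_F^2$ from $A^{(0)}=0$ and $B^{(0)}=tS$, with $t>0$, converges to zero loss. As $t\to\infty$, $\operatorname{al}(B^{(\infty)})\to\operatorname{al}(S)$.*

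For one relation, the optimum has a closed form. Let $D(\nu)=\inf_{v\ne0}\nu\{q:\langle v,q\rangle\le0\}$ be the Tukey depth of the origin [13].

**Corollary 2.** *For a single relation $\nu$, $\mathrm{OPT}=(1-2D(\nu))^2$.*

This special case needs only a classical Gaussian sign identity, and it may be known in the literature on statistical depth.

### 6.2 Limits of Initialization Schemes

The directions in Theorem 1 depend on the relations. They cannot in general be taken among the singular vectors of the data.

**Proposition 2.** *For every $d=4^k$, there are a dataset in $\mathbb R^d$ and a relation consisting of $d$ differences of its points, with $\mathrm{OPT}=1$, for which the following holds. Under every invertible encoder that is diagonal in the left singular basis of the data, the average cosine between distinct shifts is zero.*

This covers the spectrally initialized linear autoencoders of [1], for every degree. That paper closes by asking which initializations guarantee alignment. Without assumptions on the data, no efficient scheme does, even one that is given the relation.

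**Corollary 3.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le\varepsilon$ for a single finite relation. Unless P = NP, no polynomial-time procedure outputs a linear encoder of score at least $\varepsilon$ whenever $\mathrm{OPT}\ge1-\varepsilon$.*

## 7 Conclusion

We showed that stretching is an optimal mechanism for linear alignment, and that $m$ relations require exactly $m$ stretched directions in the worst case. We also determined the loss from using fewer directions and the order of the necessary stretching factor.

Our bounds on $C(1,m)$ differ by a factor of at most $\pi/2$, and we have not closed this gap. The volumetric zone conjecture of Kunisky [14] would imply that the trigonometric lower bound is exact (see Appendix D). It would also be useful to identify data models in which the top singular vectors are nearly optimal directions to stretch.

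## References

[1] S. Jain, A. Radhakrishnan, C. Uhler. A mechanism for producing aligned latent spaces with autoencoders. arXiv:2106.15456, 2021.

[2] A. Belyaeva et al. Causal network models of SARS-CoV-2 expression and aging to identify candidates for drug repurposing. *Nature Communications*, 2021.

[3] M. Lotfollahi, F. A. Wolf, F. J. Theis. scGen predicts single-cell perturbation responses. *Nature Methods*, 2019.

[4] W. W. Yang, A. M. Saxe, P. E. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843, 2026.

[5] D. Shi, A. Han, X. Li, L. Thompson, J. M. Hernández-Lobato. From Plato to Aristotle: Toward a general theory of representation hypotheses. arXiv:2610.20286, 2026.

[6] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995. G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.

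[7] J. Briët, F. M. de Oliveira Filho, F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. arXiv:0910.5765.

[8] R. K. Beatson, H.-Q. Bui. Mollification formulas and implicit smoothing. *Adv. Comput. Math.*, 2007.

[9] J. Briët, H. Buhrman, B. Toner. A generalized Grothendieck inequality and entanglement in XOR games. arXiv:0901.2009.

[10] U. Feige, G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 2002.

[11] Y. Hwang, J. Neeman, O. Parekh, K. Thompson, J. Wright. Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality. *SODA*, 2023.

[12] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[13] J. W. Tukey. Mathematics and the picturing of data. *Proc. International Congress of Mathematicians*, 1975.

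[14] D. Kunisky. A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture. arXiv:2605.02023, 2026.

[15] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 1993.

[16] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009. See also V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu, arXiv:1012.0729.

## A Proof of Lemma 1 and Theorem 1: Compression without Loss

*Proof of Lemma 1.* Write $Pz=(\cos\theta)e$, with $\|e\|=1$ and $\theta\in[0,\pi/2]$. Then $\Gamma z$ has the law of $R(\cos\theta)e+(\sin\theta)b$, where $b\sim\mathcal N(0,I_m)$ is independent of $R$. This vector is nonzero almost surely. Reflecting the part of $b$ orthogonal to $e$ shows that
$$\mathbb E\operatorname{dir}(\Gamma z)=\mathbb E[\varphi(R)]\,e,\qquad \varphi(s)=\mathbb E_b\big\langle e,\operatorname{dir}\big(s(\cos\theta)e+(\sin\theta)b\big)\big\rangle .$$

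Let $a\sim\mathcal N(0,I_m)$ be independent of $b$, and put $c=a\cos\theta+b\sin\theta$. We compute $\mathbb E\langle a,\operatorname{dir}c\rangle$ in two ways. Conditioning on $a$ and using rotation invariance gives $\mathbb E[\|a\|\varphi(\|a\|)]$. Conditioning on $c$ and using $\mathbb E[a\mid c]=c\cos\theta$ gives $\cos\theta\,\mathbb E\|c\|=\cos\theta\,\mathbb E\|a\|$.

The density of $\chi_{m+1}$ is proportional to $s$ times the density of $\chi_m$. Hence
$$\mathbb E\varphi(R)=\frac{\mathbb E[\|a\|\varphi(\|a\|)]}{\mathbb E\|a\|}=\cos\theta.\qquad\square$$

*Proof of Theorem 1.* Fix $B$, adding zero rows so that $h\ge m$. Choose $P$ whose row space contains every $\mu_j(B)$. Apply Lemma 1 to $z=\operatorname{dir}(Bq)$; the identity is trivial when $Bq=0$. Averaging over $q$ gives $\mathbb E\mu_j(\Gamma B)=P\mu_j(B)$. By Jensen's inequality,
$$\mathbb E\|\mu_j(\Gamma B)\|^2\ge\|P\mu_j(B)\|^2=\|\mu_j(B)\|^2 .$$
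Some realization therefore has $\operatorname{al}(\Gamma B)\ge\operatorname{al}(B)$. Since $\Gamma B$ has $m$ rows, (1) gives $\mathrm{OPT}_m\ge\operatorname{al}(B)$. The reverse inequality $\mathrm{OPT}_m\le\mathrm{OPT}$ is immediate. $\square$

*Proof of Corollary 1.* The same argument with $z=\operatorname{dir}(\phi(y)-\phi(x))$ gives $\Gamma$ with $\operatorname{al}(\Gamma\phi)\ge\operatorname{al}(\phi)$. Take $L=t\Gamma$ with $t$ large, as in (1). $\square$

## B Proof of Lemma 2: Masking

We use the elementary inequality
$$\|\operatorname{dir}(x+x')-\operatorname{dir}x\|\le2\|x'\|/\|x\|\qquad(x\ne0).\tag{2}$$

Let $U$ be the projection of the range of $K$ onto the last $r+3$ coordinates. Then $\dim U\le r$ and $\|y(z,\xi)\|\ge\operatorname{dist}(\xi,U)$. Therefore
$$\mathbb E\|y(z,\xi)\|^{-1}\le\mathbb E\chi_3^{-1}=\sqrt{2/\pi}<1.$$
Since $S(z,\xi)=y(z,\xi)+(z,0)$, the bound follows from (2).

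The function $f$ is odd because $y$ is linear and $\xi$ is symmetric. It is an average of unit vectors. It depends on $z$ only through $K(z,0)$, which is a linear map of rank at most $r$. $\square$

## C Proof of Theorem 2: The Fraction of the Score Retained

Let $c=\mathbb E\chi_r/\mathbb E\chi_m$. This is the mean norm of the first $r$ coordinates of a uniform unit vector in $\mathbb R^m$. Note that $c^2m/r=\gamma_r/\gamma_m$.

**The guarantee.** By Appendix A, it suffices to consider $B$ with $m$ rows. Let $\Pi$ consist of the first $r$ rows of a uniformly random orthogonal matrix. By symmetry, $\mathbb E\,\Pi^T\operatorname{dir}(\Pi z)=cz$ for every unit vector $z$. Writing $\mu_j=\mu_j(B)$, Cauchy–Schwarz gives
$$c\|\mu_j\|^2=\mathbb E\langle\Pi\mu_j,\mu_j(\Pi B)\rangle\le\sqrt{r/m}\,\|\mu_j\|\,\big(\mathbb E\|\mu_j(\Pi B)\|^2\big)^{1/2}.$$
Thus $\mathbb E\operatorname{al}(\Pi B)\ge(\gamma_r/\gamma_m)\operatorname{al}(B)$, and (1) applies.

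**The example.** Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^m$. For $\tau>0$, let $\nu_j$ be the law of $(\tau z,\xi)$. Here $z$ has density $1+z_j$ with respect to $\sigma$, and $\xi\sim\mathcal N(0,I_{r+3})$ is independent. Deleting $\xi$ gives $\mu_j=e_j/m$, so $\mathrm{OPT}\ge1/m^2$.

Given $S$ with $\operatorname{rank}(S-I)\le r$, take $f$ from Lemma 2 and set $M=\int f(\tau z)z^T\,d\sigma$. Since $f$ is odd, $\mu_j(S)$ is within $2\tau$ of the $j$th column of $M$. Hence
$$\sqrt{\operatorname{al}(S)}\le\|M\|_F/\sqrt m+2\tau .$$

Reflection across the subspace in Lemma 2 preserves both $f$ and $\sigma$. So $M$ vanishes on the orthogonal complement of that subspace, and has rank at most $r$. If $s_1,\dots,s_r$ are its largest singular values, then
$$\|M\|_F^2=\int\langle f(\tau z),Mz\rangle\,d\sigma\le\int\Big(\sum_{i\le r}s_i^2z_i^2\Big)^{1/2}d\sigma\le\frac{c\,\|M\|_F}{\sqrt r}.$$
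The last step, as in [9], holds because the integral is concave and symmetric in $(s_1^2,\dots,s_r^2)$. Consequently
$$\sqrt{\mathrm{OPT}_r}\le\frac1m\sqrt{\gamma_r/\gamma_m}+2\tau.$$
Let $\tau\to0$. $\square$

## D Proof of Theorem 3: Upper Bounds

Let $x,x'$ be jointly Gaussian standard vectors in $\mathbb R^r$ with $\mathbb E\,x'x^T=\rho I$. Define $F_r(\rho)=\mathbb E\cos(x,x')$. We first record the facts about $F_r$ that we need.

**Lemma 3.**

*(i) For $r\ge3$, $1-F_r(\rho)\le\frac{r-1}{r-2}(1-\rho)$. The ratio of the two sides tends to $1$ as $\rho\uparrow1$.*

*(ii) As $\delta\downarrow0$, $1-F_2(1-\delta)\ge(\frac12-o(1))\,\delta\ln(1/\delta)$.*

*(iii) Let $r\ge2$ and $0<\rho<1$. Every odd measurable map $f$ from $\mathbb R^r$ to a Euclidean unit ball satisfies $\mathbb E\langle f(x),f(x')\rangle\le F_r(\rho)$.*

*Proof.* (i) The Hermite expansion of $\operatorname{dir}$ gives $F_r(\rho)=\sum_iW_i\rho^i$, with $W_i\ge0$ and $\sum_iW_i=1$. For $r\ge3$, the map $\operatorname{dir}$ lies in the Gaussian Sobolev space $W^{1,2}$, and
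$$\sum_i iW_i=\mathbb E\|\nabla\operatorname{dir}(x)\|_F^2=\mathbb E\frac{r-1}{\|x\|^2}=\frac{r-1}{r-2}.$$
The inequality follows from $1-\rho^i\le i(1-\rho)$. The limit follows from monotone convergence.

(ii) Let $a,b\sim\mathcal N(0,I_2)$ be independent, and let $e$ be a unit vector. Set $H(s)=1-\mathbb E\cos(se+b,e)$, so that $0\le H\le2$. By (2) and dominated convergence,
$$2s^2H(s)=\mathbb E\big\|s\big(\operatorname{dir}(e+b/s)-e\big)\big\|^2\longrightarrow1\qquad(s\to\infty).$$
Given $\eta\in(0,1)$, choose $s_0$ so that
$$|2s^2H(s)-1|\le\eta\qquad(s\ge s_0).\tag{3}$$
The density of $\|a\|$ is $se^{-s^2/2}$. Hence $\Pr(\|a\|\le u)\le u^2/2$ for all $u>0$, and
$$J(u):=\mathbb E\big[\|a\|^{-2};\ \|a\|\ge u\big]=\ln(1/u)+O(1)\qquad(0<u\le1).\tag{4}$$
Writing $1-\delta=\cos\theta$, we obtain
$$1-F_2(1-\delta)=\mathbb EH(\|a\|\cot\theta)\ge\tfrac{1-\eta}2\tan^2\theta\;J(s_0\tan\theta).$$
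Since $\tan^2\theta\sim2\delta$ and $\eta$ is arbitrary, (ii) follows.

(iii) As in [11], condition on $\|x\|=s$ and $\|x'\|=s'$. The two directions $u,u'$ then have joint density proportional to $e^{\beta\langle u,u'\rangle}$, where $\beta=\rho ss'/(1-\rho^2)$.

By the Funk–Hecke formula, the corresponding Markov operator multiplies spherical harmonics of degree $i$ by
$$\lambda_i=I_{i+r/2-1}(\beta)/I_{r/2-1}(\beta).$$
The modified Bessel function $I_\alpha(\beta)$ is positive and decreasing in $\alpha\ge0$, so $0<\lambda_i\le\lambda_1$ for $i\ge1$.

The functions $f(s\,\cdot)$ and $f(s'\,\cdot)$ have mean zero and $L^2$ norm at most one on the sphere. The conditional expectation of $\langle f(x),f(x')\rangle$ is therefore at most $\lambda_1=\mathbb E[\langle u,u'\rangle\mid s,s']$. Average over $s$ and $s'$. $\square$

By Theorem 1, $\mathrm{OPT}$ is approached by injective encoders. Fix an injective $B\in\mathbb R^{h\times d}$.

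**Three or more directions.** For a standard Gaussian $G\in\mathbb R^{r\times h}$ and unit vectors $z,z'$, we have $\mathbb E\cos(Gz,Gz')=F_r(\langle z,z'\rangle)$. Lemma 3(i) gives
$$1-\mathbb E\operatorname{al}(GB)\le\tfrac{r-1}{r-2}\,(1-\operatorname{al}(B)).$$
Now apply (1).

**A reduction for one and two directions.** For $r\le2$, the ratio $(1-F_r(\rho))/(1-\rho)$ is unbounded, so we adapt the projection to the relations. Choose unit vectors $w_j$ with $\mu_j(B)=\|\mu_j(B)\|w_j$. Suppose that a random $G\in\mathbb R^{r\times h}$ and a constant $C\ge1$ satisfy
$$\mathbb E[1-\cos(Gz,Gw_j)]\le C(1-\langle z,w_j\rangle)\quad\text{for all }j\text{ and all unit }z.\tag{5}$$
Put $x_j=1-\|\mu_j(B)\|$. Averaging (5) over $z=\operatorname{dir}(Bq)$ gives $\mathbb E\|\mu_j(GB)\|\ge1-Cx_j$.

The function $\psi(x)=1-(1-x)_+^2$ is concave and vanishes at zero. Hence
$$1-\mathbb E\|\mu_j(GB)\|^2\le\psi(Cx_j)\le C\psi(x_j)=C\big(1-\|\mu_j(B)\|^2\big).$$
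By (1), it is enough to establish (5) with the claimed constants.

**One direction.** Let $g\sim\mathcal N(0,I_h)$ and $Z=\mathbb E\min_i|\langle g,w_i\rangle|$. A union bound gives
$$Z\ge\int_0^\infty\big(1-ms\sqrt{2/\pi}\big)_+\,ds=\frac1{2m\sqrt{2/\pi}}.$$
Let the single row of $G$ have density $\min_i|\langle g,w_i\rangle|/Z$ with respect to the law of $g$. The left side of (5) is then at most
$$\frac1Z\,\mathbb E\big[\,|\langle g,w_j\rangle|-\langle g,w_j\rangle\operatorname{sign}\langle g,z\rangle\big]=\frac{\sqrt{2/\pi}}Z\,(1-\langle z,w_j\rangle).$$
So (5) holds with $C=4m/\pi$.

When the $w_i$ span equally spaced lines in a plane, $Z=\sqrt{2/\pi}\,m(1-\cos\frac\pi{2m})$. The conjecture in [14] implies that this configuration minimizes $Z$. This justifies the remark in Section 7, and none of our results depends on it.

**Two directions.** Fix $\eta\in(0,1)$, take $s_0$ from (3), and set $u=\sqrt{\eta/m}$. Let $G$ be a standard Gaussian matrix conditioned on $\min_i\|Gw_i\|\ge u$. By a union bound, this event has probability at least $1-\eta$.

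Choose $\theta_0\in(0,\pi/2)$ such that $\tan^2\theta\le2(1+\eta)(1-\cos\theta)$ for $0\le\theta\le\theta_0$. Let $\theta$ be the angle between $z$ and $w_j$. The case $\theta=0$ is trivial. If $\theta>\theta_0$, then (5) holds with the constant $2/(1-\cos\theta_0)$.

If $0<\theta\le\theta_0$, the left side of (5) is at most
$$\frac{\mathbb E[H(\|a\|\cot\theta);\ \|a\|\ge u]}{1-\eta}\le\frac{\tan^2\theta}{1-\eta}\Big(\frac{1+\eta}2J(u)+s_0^2\Big).$$
Here we used (3) when $\|a\|\ge s_0\tan\theta$, and $H\le2$ otherwise. By (4), condition (5) holds with
$$C=\frac{(1+\eta)^2}{1-\eta}\cdot\frac{\ln m}2+O_\eta(1).$$
Since $\eta$ is arbitrary, this proves the upper bound in (b). $\square$

## E Proof of Theorem 3: Lower Bounds

**Two or more directions.** Fix $r\ge2$ and $k\ge\max(r,3)$. Let $m\to\infty$, and set $\delta=(\ln m)^2/m$ and $\tau=\delta^2$.

Let $z,z'$ be standard Gaussian vectors in $\mathbb R^k$ with correlation $1-\delta$. Let $\xi,\xi'\sim\mathcal N(0,I_{r+3})$ be independent of each other and of $(z,z')$. Let $Q$ be the law of the pair
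$$q=(\tau z,\xi),\qquad q'=(\tau z',\xi').$$
Draw $m$ independent pairs from $Q$, with empirical distribution $Q_m$. Let $\nu_j$ be uniform on the two shifts of the $j$th pair.

Set $\ell_B(q,q')=\frac12(1-\cos(Bq,Bq'))$, and write $Q\ell_B$ and $Q_m\ell_B$ for its means. If $B$ sends no shift to zero, then $1-\operatorname{al}(B)=Q_m\ell_B$.

*Step 1: a good encoder.* Let $B_0$ delete the last $r+3$ coordinates. Lemma 3(i) gives $Q\ell_{B_0}\le\frac{k-1}{k-2}\cdot\frac\delta2$. Since $0\le\ell_{B_0}\le1$, the variance of $Q_m\ell_{B_0}$ is at most $\delta/m=o(\delta^2)$. So with probability tending to one,
$$1-\mathrm{OPT}\le\Big(\frac{k-1}{k-2}+o(1)\Big)\frac\delta2.\tag{6}$$

*Step 2: every stretch is poor under $Q$.* Let $S$ be invertible with $\operatorname{rank}(S-I)\le r$, and take $f$ from Lemma 2. Average over $\xi$ and $\xi'$ first. Then apply Lemma 3(iii) on the $r$-dimensional subspace on which $f$ depends. This gives
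$$\mathbb E\cos(Sq,Sq')\le\mathbb E\langle f(\tau z),f(\tau z')\rangle+4\tau\sqrt k\le F_r(1-\delta)+4\tau\sqrt k .$$
Put $\Delta=1-F_r(1-\delta)$. By Lemma 3, $\Delta\ge\delta$ for large $m$. Hence $Q\ell_S\ge(1-o(1))\Delta/2$, uniformly in $S$.

*Step 3: every stretch is poor under $Q_m$.* Consider the sets $\{\ell_S>t\}$ for all such $S$ and all $t\in[0,1]$. Each is determined by the signs of the two polynomials
$$\langle Sq,Sq'\rangle\qquad\text{and}\qquad\langle Sq,Sq'\rangle^2-(1-2t)^2\|Sq\|^2\|Sq'\|^2 .$$
These have degree at most four in $(q,q')$. So the family has VC dimension at most some finite $V=V(k,r)$.

The relative deviation inequality of Vapnik and Chervonenkis [15] states that, except with probability $4(2m+1)^Ve^{-m\epsilon^2/4}$, every set $A$ in such a family satisfies
$$Q_m(A)\ge Q(A)-\epsilon\sqrt{Q(A)} .$$
Take $\epsilon^2=4(V+1)\ln(2m+1)/m$. Then the exceptional probability tends to zero, and $\epsilon^2=o(\delta)$. Integrating over $t$ and using Jensen's inequality gives, for all $S$ simultaneously,
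$$Q_m\ell_S\ge Q\ell_S-\epsilon\sqrt{Q\ell_S}\ge(1-o(1))\frac\Delta2.\tag{7}$$

For large $m$, some sample satisfies both (6) and (7). Therefore
$$C(r,m)\ge(1-o(1))\,\frac{k-2}{k-1}\cdot\frac{1-F_r(1-\delta)}\delta .$$
For $r\ge3$, the last factor tends to $\frac{r-1}{r-2}$ by Lemma 3(i). For $r=2$, it is at least $(\frac12-o(1))\ln m$ by Lemma 3(ii). Since $k$ can be arbitrarily large, (b) and (c) follow.

**One direction.** The claim is trivial for $m=1$, so let $m\ge2$. Write $u(\alpha)=(\cos\alpha,\sin\alpha)$ and $\alpha_j=j\pi/m$. Fix $\theta\in(\frac\pi{2m},\frac\pi2)$, numbers $p,\tau\in(0,1)$, and a positive integer $T$. A shift from $\nu_j$ is
$$\begin{cases}(u(\alpha_j),0)&\text{with probability }1-p,\\ (\tau^tz,\xi)&\text{with probability }p.\end{cases}$$
Here $z$ is uniform on $\{u(\alpha_j+\theta),u(\alpha_j-\theta)\}$, $t$ is uniform on $\{1,\dots,T\}$, and $\xi\sim\mathcal N(0,I_4)$, all independently. Deleting the last four coordinates gives $\|\mu_j\|=1-p(1-\cos\theta)$. Hence
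$$1-\mathrm{OPT}\le2p(1-\cos\theta).\tag{8}$$

Now let $S=I+K$ with $\operatorname{rank}K\le1$. Write $K(z,0)=\lambda\langle v,z\rangle a$, where $v,a$ are unit vectors and $\lambda\ge0$. For some $j$, the line through $u(\alpha_j)$ is within angle $\frac\pi{2m}$ of $v^\perp$. For this $j$, the two values of $\langle v,z\rangle$ have opposite signs. Both have modulus at least $c=\sin(\theta-\frac\pi{2m})$.

We show that the shifts of the second kind contribute almost nothing to $\mu_j(S)$. By Lemma 2, up to a mean error of $2\tau$, their latent directions are
$$\operatorname{dir}\big(b+\tau^t\lambda\langle v,z\rangle a\big),\qquad b=y(0,\xi).$$
Condition on the pair $\{\xi,-\xi\}$. This fixes $\|b\|>0$ and leaves the sign of $b$ uniform. For all but at most one $t$, one of the following holds.

- We have $\tau^t\lambda\le\sqrt\tau\,\|b\|$. By (2), the direction is within $2\sqrt\tau$ of $\operatorname{dir}b$, which averages to zero over the sign of $\xi$.
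- We have $\tau^t\lambda\ge\|b\|/\sqrt\tau$. By (2), the direction is within $2\sqrt\tau/c$ of $\operatorname{sign}(\langle v,z\rangle)\,a$, which averages to zero over $z$.

Thus $\|\mu_j(S)\|\le1-p+p\epsilon$, where $\epsilon=2\tau+2\sqrt\tau/c+1/T$. It follows that
$$1-\mathrm{OPT}_1\ge\frac{1-(1-p+p\epsilon)^2}m.$$
Compare this with (8). Let $\tau\to0$ and $T\to\infty$, then $p\to0$, and finally $\theta\downarrow\frac\pi{2m}$. We obtain
$$C(1,m)\ge\frac1{m\left(1-\cos\frac\pi{2m}\right)}.$$
The remaining inequality in (a) follows from $1-\cos x\le x^2/2$. $\square$

## F Proof of Theorem 4: The Stretching Factor

**(a)** After replacing $B$ by a multiple of $(B^TB)^{1/2}$, we may assume that it is $d\times d$ with singular values in $[1,\kappa]$. Take $P$ and $\Gamma$ as in the proof of Theorem 1. Set $\eta=\varepsilon/7$ and $t=\eta^{-2}m^{-1/2}$. Let $S$ be the $m$-stretch corresponding to $q\mapsto(q,t\Gamma Bq)$.

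Let $z=\operatorname{dir}(Bq)$. The last $m$ coordinates of $\operatorname{dir}(q,t\Gamma Bq)$ equal $\omega\operatorname{dir}(\Gamma z)$ for a scalar $\omega$. Since $\|q\|\le\|Bq\|$,
$$0\le1-\omega\le\frac1{1+t\|\Gamma z\|}.$$

In the notation of Appendix A, $\|s(\cos\theta)e+(\sin\theta)b\|$ is stochastically nondecreasing in $s\ge0$. It has law $\chi_m$ when $s\sim\chi_m$. Since $R$ stochastically dominates $\chi_m$, so does $\|\Gamma z\|$. The Chernoff bound gives
$$\Pr(\chi_m\le\eta\sqrt m)\le\big(\eta\exp(1/2)\big)^m\le2\eta.$$
Therefore $\mathbb E(1-\omega)\le2\eta+(t\eta\sqrt m)^{-1}=3\eta$.

Lemma 1 now gives $\mathbb E\|\mu_j(S)\|\ge\|\mu_j(B)\|-3\eta$. Hence $\mathbb E\operatorname{al}(S)\ge\operatorname{al}(B)-6\eta$.

The standard bound $\mathbb E\|G\|\le\sqrt m+\sqrt d$, together with $\mathbb ER\le\sqrt{m+1}$, gives $\mathbb E\|\Gamma\|\le4\sqrt d$. So $\|\Gamma\|\le4\sqrt d/\eta$ with probability at least $1-\eta$. Since scores lie in $[0,1]$, some realization in this event has $\operatorname{al}(S)\ge\operatorname{al}(B)-7\eta$. For that realization,
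$$\|S\|\le1+t\kappa\|\Gamma\|\le5\eta^{-3}\kappa\sqrt{d/m}.$$

**(b)** Let $\xi$ be a uniform sign, and let $u$ be independent and uniform on $\{\pm e_3,\dots,\pm e_d\}$. The shift is, with equal probability,
$$q^+=e_1+\kappa\xi e_2\qquad\text{or}\qquad q^-=-q^++4u .$$
For $B=\operatorname{diag}(1,1/\kappa,1,\dots,1)$, we have $\mu(B)=\frac12\big(\frac1{\sqrt2}-\frac1{\sqrt{18}}\big)e_1$. So $\operatorname{al}(B)=1/18$.

An $r$-stretch satisfies $\|Sq^+\|\ge\kappa$. By (2),
$$\|\mu(S)\|\le\tfrac12\,\mathbb E\big\|\operatorname{dir}(Sq^+)-\operatorname{dir}(Sq^+-4Su)\big\|\le\frac{4\,\mathbb E\|Su\|}\kappa .$$
The matrix $S^2-I$ is positive semidefinite with trace at most $r\|S\|^2$. Hence
$$\operatorname{al}(S)\le\frac{16}{\kappa^2}\Big(1+\frac{r\|S\|^2}{d-2}\Big).$$
If $\operatorname{al}(S)\ge1/36$ and $\kappa\ge40$, then $r\|S\|^2/(d-2)\ge\kappa^2/576-1\ge\kappa^2/900$. $\square$

## G Proofs for Section 6: Consequences for Autoencoders

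*Proof of Proposition 1.* Let $\mathcal L$ be the loss, and let $s>0$ be the $d$th singular value of $X$. Gradient flow conserves $BB^T-A^TA$, so $BB^T\succeq t^2I$ throughout training. Since $B$ is square,
$$\|\nabla\mathcal L\|\ge2\|(I-AB)XX^TB^T\|_F\ge2ts\sqrt{\mathcal L}.$$
Thus $\mathcal L$ decays exponentially, and $\sqrt{\mathcal L}$ decreases at rate at least $ts\|\nabla\mathcal L\|$. The trajectory therefore has length at most $\|X\|_F/(ts)$. It converges, and $B^{(\infty)}/t\to S$ as $t\to\infty$. The claim follows because the score is scale invariant and continuous at invertible matrices. $\square$

*Proof of Corollary 2.* Let $B$ be injective, and write $\mu(B)=\|\mu(B)\|w$ with $\|w\|=1$. Apply Lemma 1 with $P=w^T$, and put $v=(\Gamma B)^T$. By Fubini's theorem, $\nu\{\langle v,q\rangle=0\}=0$ almost surely. Hence
$$\|\mu(B)\|=\mathbb E_v\big[1-2\nu\{\langle v,q\rangle\le0\}\big]\le1-2D(\nu).$$
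Injective encoders approach $\mathrm{OPT}$ by Theorem 1, so $\sqrt{\mathrm{OPT}}\le1-2D(\nu)$.

Conversely, for every $v\ne0$, the encoder $v^T$ has $\mu(v^T)\ge1-2\nu\{\langle v,q\rangle\le0\}$. $\square$

*Proof of Proposition 2.* Let $H$ be the $k$th Kronecker power of $\frac12\mathbf 1\mathbf 1^T-I_4$. This matrix is orthogonal, has entries $\pm d^{-1/2}$, and satisfies $H\mathbf 1=\mathbf 1$. Denote its columns by $h_i$.

Let $\Lambda$ be diagonal with distinct positive entries. Take the data points $\pm\Lambda h_i$, and the uniform relation on the shifts $2\Lambda h_i$. The shifts are linearly independent, so some linear functional is positive on all of them. Thus $\mathrm{OPT}=1$.

Since $XX^T=2\Lambda^2$, the encoders in question are diagonal. For such $B$,
$$\|B\Lambda h_i\|=\frac{\|B\Lambda\|_F}{\sqrt d},\qquad\Big\|\sum_iB\Lambda h_i\Big\|=\|B\Lambda\|_F .$$
The sum of all $d^2$ pairwise cosines is therefore $d$. The diagonal terms already contribute $d$, so the others sum to zero. $\square$

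*Proof of Corollary 3.* We use the following theorem [16]. For every $\eta\in(0,1/4)$, given examples $(x_i,y_i)$ with rational $x_i$ and labels $y_i=\pm1$, it is NP-hard to distinguish two cases:

- some affine halfspace labels at least a fraction $1-\eta$ correctly;
- no affine halfspace labels more than a fraction $\frac12+\eta$ correctly.

Let $\nu$ be the empirical distribution of the shifts $y_i(x_i,1)$. In the first case, we may move the threshold slightly so that no example lies on the boundary. Then $D(\nu)\le\eta$. In the second case, $D(\nu)\ge\frac12-\eta$.

By Corollary 2, the two cases give $\mathrm{OPT}\ge(1-2\eta)^2$ and $\mathrm{OPT}\le4\eta^2$, respectively. Taking $\eta=\varepsilon/4$ proves the first claim.

For the second claim, note that $4\eta^2<\varepsilon/2$. Running the procedure and evaluating the score of its output to accuracy $\varepsilon/4$ would distinguish the two cases in polynomial time. $\square$
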